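# How Many Counterexamples Make Up for Missing Answers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of monotone DNF formulas with $m$ terms and $n$ variables when each membership query remains unanswered with probability $p=1-q$. Simon achieved $O(mn)$ queries for $p<0.618\ldots$ and asked whether this barrier can be moved. We first remove it, and at the same time save almost a factor $n$ in equivalence queries: for all constants $p<1$ and $\varepsilon>0$, it suffices to ask $O(mn)$ queries, of which only $O(mn^\varepsilon)$ are equivalence queries. We then let $p$ tend to 1. For every $\delta>0$, we give a learner that runs in time polynomial in $m,n,1/q$ and asks $m(mn)^\delta\,\mathrm{polylog}(mn/q)$ equivalence queries. The bound of Bshouty and Eiron is $O(m^2n^2/q^2)$. Finally, we show that $\delta$ cannot be replaced by $o(1)$, and that the classical $O(m)$ equivalence queries are unattainable for every constant $p>0$.

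## 1 Introduction

A learner whose membership queries go unanswered must get the lost information elsewhere. It can ask further membership queries, or it can ask for more counterexamples. The second remedy is the more expensive one, because in on-line prediction each counterexample is a mistake. It is therefore worth counting the two kinds of queries separately.

*Example 1.* With reliable answers, Angluin's algorithm [2] learns monotone DNF with $m+1$ equivalence queries (EQs) and $mn$ membership queries. Angluin and Slonim [4] introduced incomplete membership queries (IMQs), which persistently fail with probability $p=1-q$. Their learner is polynomial for constant $p$ and asks $O(mn^2)$ queries for $p=1/2$. Bshouty and Eiron [5] handle every $p$ with $O(m^2n^2/q^2)$ queries. Simon [7, Theorem 2] obtains $O(mn)$ queries for constant $p<(\sqrt5-1)/2$. His learner turns each unanswered point into a term of the hypothesis, and a counterexample may be needed to remove it again. Hence his bound on the EQs alone is also of order $mn$.

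We prove the following results. All bounds hold in expectation.

In Section 3, we treat every constant $p<1$. We obtain $O(mn)$ IMQs and $O(mn^\varepsilon)$ EQs, which solves the open problem of [7] about the barrier $(\sqrt5-1)/2$. Another choice of the parameter gives $O(mn\log^2n)$ IMQs and $O(m\log^4n)$ EQs.

In Section 4, we allow arbitrary $p<1$. For each $j\ge1$, roughly $mq^{-1/j}$ EQs suffice in time $(jmn)^{O(j)}q^{-O(1)}$. In particular, a polynomial learner can make the number of EQs polylogarithmic in $1/q$. It pays for this with a larger polynomial number of IMQs than in [5].

In Section 5, we show that such a price is unavoidable: the exponent must grow linearly with $j$. We also show that $\Omega(m\log n)$ EQs can be necessary for any constant $p>0$, even when IMQs are free.

Several ingredients are borrowed. The walk down the lattice is from [2], the search several levels below a point is from [4], and the analysis of a walk by its number of positive directions is from [7]. Intersecting examples is a device of [3] and [5]. Our weight updates are those of Littlestone's Winnow [6]. Winnow has also been run on features found by membership queries in [1].

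## 2 The Learning Model

The target $f$ belongs to $\mathrm{MDNF}_{m,n}$, the class of monotone DNF formulas with at most $m\ge1$ terms over $n\ge2$ variables. An EQ returns YES or a counterexample. Each point of $\{0,1\}^n$ has an independent coin that makes it *answerable* with probability $q$. An IMQ at $x$ returns $f(x)$ if $x$ is answerable. Otherwise it returns $*$, and $x$ becomes a *blind spot*.

As in [7], the adversary fixes $f$ first and chooses counterexamples knowing the past, but not future coin flips. Learners may be randomized, know $m,n,p$, and store all answers. Our hypotheses are monotone DNF formulas, which, as in [7], may have more than $m$ terms. Our lower bounds hold for arbitrary hypotheses. We write $\log$ for the binary logarithm.

The cube is ordered coordinatewise, and $\wedge$ denotes the meet. A set of points stands for the formula that accepts everything above one of them. If $y_i=1$, the point $y^i$ obtained by clearing coordinate $i$ is a *child* of $y$. A *minimal point* is a minimal positive point of $f$. There are at most $m$ of them.

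**Lemma 1.** *Attach to each new IMQ a number $Z\ge0$ that is determined before its coin is flipped. The expected sum of $Z$ over all new IMQs is $1/q$ times the expected sum over the answered ones.*

*Proof.* The $t$-th new IMQ is answered with probability $q$, independently of its number. Sum over $t$. •

Both of our learners keep a *pool* $P$ of points with positive weights. A point is inserted at most once. Let $W(x)$ be the total weight of the pool points $b\le x$. We call $x$ *heavy* if $W(x)\ge1$, and *light* otherwise. There are two updates.

- To *promote* a light positive point $x$, multiply the weights of all pool points $b\le x$ by a fixed factor $\alpha\ge2$.
- To *reject* a negative point $x$, delete all pool points $b\le x$.

**Lemma 2 (cf. [6]).**

1. *A positive point never leaves the pool. If it is inserted with weight at least $\alpha^{-\lambda}$, for an integer $\lambda$, then at most $\lambda$ later promotions take place at or above it.*
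2. *The number of rejections of heavy points is at most the total inserted weight plus $\alpha$ times the number of promotions.*

*Proof.* Everything below a negative point is negative. After $\lambda$ promotions the weight is at least 1, so no light point lies above the point in question. For the second part, a promotion adds less than $\alpha$ to the total weight, and rejecting a heavy point removes at least 1. •

## 3 Coping with Any Constant Fraction of Missing Answers

**Theorem 1.** *Let $p<1$ be constant and let $1\le k\le\lceil\log n\rceil$ be an integer. Then $\mathrm{MDNF}_{m,n}$ can be learned in expected polynomial time with an expected number of*
$$O(k^2mn)\ \text{IMQs}\qquad\text{and}\qquad O(k^3\,m\,n^{1/k}\log n)\ \text{EQs}.$$

The hidden constants are $e^{O(1/q)}$. A constant $k>\max(1,1/\varepsilon)$ gives $O(mn)$ queries in total and $O(mn^\varepsilon)$ EQs. The choice $k=\lceil\log n\rceil$ gives $O(m\log^4n)$ EQs.

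We begin the proof with a lemma on random walks. For a positive point $u$, let $s(u)$ be the number of its positive children. If $b\le u$ are positive and at distance $d$, then
$$s(u)\ge s(b)+d,\tag{1}$$
since we may clear in $u$ any coordinate that may be cleared in $b$, or any coordinate in which they differ. Put
$$\gamma=\prod_{t\ge1}(1-p^t),\qquad \mu_1(b)=\frac1{s(b)+1},\qquad \mu_2(b)=\frac2{(s(b)+1)(s(b)+2)}.$$
We have $\ln(1/\gamma)=\sum_{i\ge1}p^i/(i(1-p^i))\le\pi^2/(6q)$. By (1), the sum of $\mu_2$ over a chain of positive points is at most 2.

The *ideal walk* proceeds as follows. At a positive point $u$, it halts with probability $p^{s(u)}$ (always, if $s(u)=0$). Otherwise it moves to a uniformly random positive child.

**Lemma 3.** *The ideal walk from $y$ ends in a minimal point with probability at least $\gamma$. It visits a given positive point $b<y$ with probability at most $\mu_1(b)$ if $b$ is a child of $y$, and at most $\mu_2(b)$ otherwise.*

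*Proof.* By (1) and induction, the first probability is at least $\prod_{t=1}^{s(y)}(1-p^t)$. From a point $i$ levels above $b$, the walk takes a step toward $b$ with probability at most $i/(s(b)+i)$, again by (1). Multiply these bounds over $i$. •

The learner uses the parameters
$$\alpha=\lceil n^{1/k}\rceil,\qquad \rho=\frac{q\gamma}{16k(1+\ln n)}.$$

```
algorithm LOCAL-LEARNER
  T ← ∅; P ← ∅
  repeat
    h ← T ∪ {heavy points at most two levels above a point of P}
    ask EQ(h); stop on YES; otherwise let x be the counterexample
    case h(x) = 1:          reject x
    case h(x) = 0, x light: promote x; with probability ρ, descend(x)
    case h(x) = 0, x heavy: descend(x), and promote the first light
                            point of the descent (if any) on arrival

procedure descend(y)
  A ← {i : y_i = 1}
  (S) for each i ∈ A, in a fresh uniformly random order:
        look up the answer at y^i, asking an IMQ if there is none
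        answer 0: remove i from A
        answer *: if the IMQ was new, insert y^i with weight 1/n
        answer 1: remove i from A; y ← y^i; go to (S)
  add y to T
```

Most blind spots are not covered by $h$. The adversary can therefore direct a descent toward points whose coins it already knows. The following observations bound the damage.

**1. Descents.** A descent *succeeds* if it ends in a minimal point. It starts outside $h$ and adds its end point to $T$. So at most $m$ descents succeed, and the number $D$ of all descents is at most $2^n$.

Suppose that a descent arrives at $y$, where the start counts as an arrival. The queries of this descent so far were at the level of $y$ or higher, so every blind spot $b\le y$ is older than the descent. No point strictly below $y$ has been answered 1, because the points visited by earlier descents lie above $T$. Finally, $A$ contains the direction of every positive child of $y$.

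**2. Coupling.** Give new coins to the positive blind spots strictly below $y$. By Observation 1, this turns the rest of the descent into the ideal walk. The real and the ideal walk agree until the ideal walk moves to one of these blind spots. By Lemma 3, given the history on arrival at $y$, the descent succeeds with probability at least
$$\gamma-\sum_{b\text{ child of }y}\mu_1(b)-\sum_{b<y}\mu_2(b),\tag{2}$$
where both sums range over positive blind spots.

**3. Three kinds of points.** Let $\eta=q\gamma^3/(32k)$. For the analysis, we mark some positive blind spots as they are created. A positive point $y$ is currently *dirty* if the marked points $b<y$ have total $\mu_2$-mass at least $\eta$. Otherwise it is *clean*. A positive blind spot is marked if it is clean when it is queried.

Dirtiness is permanent and passes upward. Hence all positive blind spots strictly below a clean point are marked.

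A clean point is *good* if its positive blind children have $\mu_1$-mass at most $\gamma/4$, and *critical* otherwise. The points of a descent are classified on arrival. By (2), a descent at its first good point succeeds with probability at least $\gamma/2$. So the number $G$ of descents that visit a good point satisfies
$$E[G]\le2m/\gamma.\tag{3}$$
Minimal points are good, so $G$ counts all successful descents.

**4. The marked mass.** Consider a descent that visits clean points but no good one, and let $y$ be its first clean point. Each of its clean points $u$ is critical. For a positive child $b$ of $u$, (1) gives $\mu_2(b)\ge2\mu_1(b)/(s(u)+1)$. So the positive blind children of $u$ have $\mu_2$-mass greater than $\gamma/(2(s(u)+1))$.

These sets of children are disjoint for different $u$. They are older than the descent and strictly below $y$, so they are marked. Therefore $\sum_u1/(s(u)+1)\le2\eta/\gamma$, and consequently $\sum_u\mu_2(u)\le8\eta^2/\gamma^2$.

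In any descent whatsoever, the clean points have $\mu_2$-mass at most 2. A clean positive query that is answered becomes a clean point of the descent. By Lemma 1, the final $\mu_2$-mass $M$ of all marked points satisfies
$$E[M]\le\frac1q\Big(2E[G]+\frac{8\eta^2}{\gamma^2}E[D]\Big).$$

**5. Promotions.** Let $X$ and $Y$ count the promotions of dirty and of critical points, respectively. By Lemma 2, each positive blind spot takes part in at most $k$ promotions. Hence $X\le kM/\eta$, and
$$E[X]\le\frac{2k}{q\eta}E[G]+\frac\gamma4E[D].\tag{4}$$
By (1), the answered positive queries of one descent have $\mu_1$-mass at most $1+\ln n$. By Lemma 1, all positive blind spots together have expected $\mu_1$-mass at most $(1+\ln n)E[D]/q$. A critical promotion involves $\mu_1$-mass greater than $\gamma/4$. Thus
$$\rho E[Y]\le\rho\cdot\frac{4k}\gamma\cdot\frac{1+\ln n}q\,E[D]=\frac14E[D].\tag{5}$$

**6. Heavy counterexamples.** Consider a descent with a heavy start, and a point $u$ that it visits before any light point. On arrival, $W(u)$ is the same as at the last EQ. Since $u$ is heavy and $h(u)=0$, no positive blind spot lies within two levels below $u$. This has two consequences.

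First, the first light point of the descent has no positive blind child, so it is good or dirty. Second, the descent agrees with the ideal walk as long as it stays heavy. With probability at least $\gamma$, it therefore succeeds or reaches a light point. In either case it contributes to $G$ or to $X$.

**7. Counting.** A descent with a light start either contributes to $G$ or follows the promotion of a dirty or critical counterexample. Such a promotion triggers a descent with probability $\rho$. Together with Observation 6, (4) and (5), this yields
$$E[D]\le\frac{E[G]+E[X]}\gamma+\rho E[Y]\le\frac1\gamma\Big(1+\frac{2k}{q\eta}\Big)E[G]+\frac12E[D].$$
Since $E[D]$ is finite, (3) gives $E[D]=O(k^2m)$.

Each answered IMQ shrinks $A$, so Lemma 1 bounds the expected number of IMQs by $nE[D]/q$. The expected inserted weight is thus at most $E[D]/q$. The expected number of positive counterexamples, and hence of promotions, is at most $E[D]/\rho$. Negative counterexamples are heavy. By Lemma 2, their expected number is at most $(1/q+\alpha/\rho)E[D]$. This proves both query bounds.

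**8. Running time.** The time is polynomial in $n$ and the number of queries. To make its expectation polynomial, we switch after $(mn)^C$ queries to the learner of Theorem 2 below, with $j=1$. The cost of that learner is bounded by a function of the coins alone, and this function has a polynomial second moment. For a large constant $C$, the inequalities of Markov and Cauchy–Schwarz show that the switch adds $O(1)$ to all expected costs. •

## 4 Coping with Almost No Answers

**Theorem 2.** *For every $q>0$ and every integer $j\ge1$, $\mathrm{MDNF}_{m,n}$ can be learned with an expected number of*
$$m\,q^{-1/j}\,(j\log(2mn))^{O(1)}$$
*EQs. The expected running time, and hence the expected number of IMQs, is $(jmn)^{O(j)}q^{-O(1)}$. All hidden constants are absolute.*

The idea is that Lemma 2 forces the examples above one minimal point to be diverse. Their meets are then so numerous that one of them is answerable. The next lemma makes this precise.

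**Lemma 4.** *Let $R\ge\max(2,J^2)$ be a power of two, and let $r=R^6$. Let $S_1,\dots,S_r$ be sets such that, for every $t$, each union of at most $2J$ of $S_1,\dots,S_t$ contains $S_{t'}$ for at most $R-1$ indices $t'>t$. Consider all unions of at most $2J$ of the sets. Either one of them has at least $2J\log R$ elements, or at least $R^{2J}$ of them are distinct.*

*Proof.* Split the first $J^2R^5$ indices into $J$ consecutive windows of equal length. Start with $V=\emptyset$. From each window in turn, add to $V$ a set with at least $2\log R$ elements outside $V$. If this works $J$ times, the first alternative holds.

Otherwise we reach a window in which every set has fewer than $2\log R$ elements outside $V$. Split this window into $J$ consecutive blocks of length $R^5$, and put
$$\mathcal U_0=\{V\},\qquad\mathcal U_i=\{U\cup S_t: U\in\mathcal U_{i-1},\ t\text{ in block }i\}.$$
We count the pairs $(U,t)$ that produce a given $U'\in\mathcal U_i$. The assumption, applied to the least such $t$, leaves at most $R$ values of $t$. For fixed $t$ we have $V\cup(U'\setminus S_t)\subseteq U\subseteq U'$, which leaves at most $R^2$ sets $U$. Hence $|\mathcal U_i|\ge R^2|\mathcal U_{i-1}|$, and $|\mathcal U_J|\ge R^{2J}$. •

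### 4.1 The Learner

Let $J=9j$. Let $R_0$ be the least power of two that is at least $CJ^2\log(2mn)\,q^{-1/J}$, where $C$ is a large absolute constant. The learner runs stages with $R=R_0,2R_0,4R_0,\dots$, each from scratch, until an EQ is answered YES. A stage uses
$$\alpha=2,\quad K=mR^8,\quad N=(K+1)^{2J+2},\quad L=2J\log R,\quad B=\lceil3(n+R)N/q\rceil.$$
By the choice of $R_0$, we have $R^J\ge1/q$ and $N\le2^{R-1}$.

The heavy points need not be describable by a small DNF formula. The following procedure either constructs such a formula or makes progress without an EQ.

**Procedure `next`.** Let $U=\{x:0<W(x)<1\}$. Enumerate $U$ by a deterministic search upward from the light pool points, and query each point found. The search is complete, because every $x\in U$ lies above a pool point and all points in between belong to $U$.

- a) If a point is answered 1, return it.
- b) If a point is answered 0, reject it and restart the procedure.
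- c) If $|U|>B$ and the first $B$ points are unanswered, abort the stage.
- d) If $U$ is exhausted, ask an EQ with the set of minimal heavy points. Each of these is a pool point or has a child in $U$, so they can be listed. Return a positive counterexample. Reject a negative counterexample and restart.

A returned point is always light and positive.

A stage keeps a list of *examples* and a list of positive points called *anchors*. For an anchor $a$, let $\Gamma(a)$ be the set of meets of $a$ with at most $2J$ examples. The *test points* of $a$ are the following points, with $a$ itself excluded:

- the points of $\Gamma(a)$;
- all points $2J$ levels below $a$;
- for each $b\in\Gamma(a)$ at distance at least $L$ from $a$, the points obtained from $a$ by clearing a subset of the first $L$ coordinates in which $a$ and $b$ differ.

The stage consists of at most $K$ rounds of the following form.

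1. Obtain $x$ from `next` and promote it. Record $x$ as an example and create a new anchor with value $x$.
2. Query the test points of all anchors. As long as some anchor has a test point answered 1, lower the anchor to that point and repeat.
3. For each anchor $a$, insert the not yet inserted points of $\Gamma(a)$ into the pool, with weight $2^{1-R}$.

At most $N$ points are inserted, and their total initial weight is at most 1. By Lemma 2, a stage asks $O(K)$ EQs. Each restart of `next` deletes a pool point, and each anchor is lowered at most $n$ times. Hence a stage takes time $(mnR)^{O(J)}$.

### 4.2 Proof of Theorem 2

Imagine that all coins are flipped in advance. Let $\mathcal E_R$ be the event that each of the following sets contains an answerable point. Here $z$ ranges over the minimal points, and $a$ ranges over all points $a\ge z$.

- (i) For $a$ at distance $d\ge R^2$ from $z$: the points of the interval $[z,a]$ that are $2J$ levels below $a$.
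- (ii) For $a$ at distance less than $R^2$, and any $L$ coordinates in which $a$ and $z$ differ: the $R^{2J}-1$ points obtained from $a$ by clearing a nonempty subset of them.
- (iii) For $a$ at distance less than $R^2$, and any sequence of $R^6$ points of $[z,a]$: the meets of $a$ with at most $2J$ of them, excluding $a$, provided that these are at least $R^{2J}-1$ points.
- (iv) For any possible weighted pool with $|U|>B$: the first $B$ points enumerated by `next`.

**The event is likely.** A set of $t$ points has no answerable point with probability at most $e^{-qt}$.

In (i), there are at most $mn^d\le e^{dR}$ sets for each $d$. For each of them,
$$qt\ge q\,(d/2J)^{2J}\ge dR^{J-2}\ge dR^2.$$
In (ii) and (iii), there are at most $m(n+1)^{R^2}(2^{R^2}+2^{R^8})\le e^{R^8}$ sets, and $qt\ge R^J-1\ge R^9-1$.

In (iv), each weight is one of the $R$ values $2^{1-R},\dots,\frac12,1$. So there are at most $(2^nR+1)^N\le e^{(n+R)N}$ sets, and $qt\ge3(n+R)N$.

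Summing these bounds, $\mathcal E_R$ fails with probability at most $e^{-R}$.

**On $\mathcal E_R$, the stage ends with YES.** By (iv), the stage is not aborted. Suppose that it completes $K$ rounds. Assign each round to a minimal point below the final value of the anchor created in that round. Some minimal point $z$ receives at least $R^8$ rounds. The examples of all these rounds lie above $z$.

Consider the anchor created in the first of these rounds. It always lies above $z$. By (i) and step 2, it is at distance less than $R^2$ from $z$ at the end of every round. Since it only moves down, it takes at most $R^2$ values at these moments. So $r=R^6$ of the rounds assigned to $z$ end with the same value $a$ of this anchor. Let $u_1,\dots,u_r$ be their examples, in order, and let $S_t$ be the set of coordinates that are 1 in $a$ and 0 in $u_t$.

A union $V$ of at most $2J$ of $S_1,\dots,S_t$ corresponds to a meet $b\ge z$ of $a$ with the respective examples. This positive point is in the pool once the round of $u_t$ is over. Moreover, $S_{t'}\subseteq V$ holds exactly when $b\le u_{t'}$. Every example is promoted, so by Lemma 2 this happens for at most $R-1$ indices $t'>t$.

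Thus Lemma 4 applies. Its first alternative, together with (ii), shows that $a$ has a positive answerable test point at the end of the round of $u_r$. Its second alternative, together with (iii) for the points $a\wedge u_t$, shows the same. This contradicts step 2.

**Costs.** For $i\ge1$, the stage with $R=2^iR_0$ is entered only if $\mathcal E_{R/2}$ fails. This has probability at most $\exp(-2^{i-1}R_0)$, whereas the cost bounds grow only by a factor $2^{O(iJ)}$. So the expected number of EQs is $O(mR_0^8)$, and the expected time is $(mnR_0)^{O(J)}$. These bounds imply the theorem. For a fixed target, the events $\mathcal E_R$ depend on the coins alone, and the same summation bounds the second moment used in Section 3. •

**Corollary 1.** *For each constant $0<\delta\le1$ and every $q>0$, $\mathrm{MDNF}_{m,n}$ can be learned in expected time $(mn/q)^{O(1/\delta)}$ with an expected number of $m(mn)^\delta\log^{O(1)}(2mn/q)$ EQs.*

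*Proof.* Let $j\ge1$ be least with $q^{-1/j}\le(2mn)^\delta$. If $j\le n$, apply Theorem 2. Otherwise $2^n<q^{-1/\delta}$. In that case put the whole cube into the pool with weights $2^{-n}$, take $\alpha=2$, and always use the heavy points as the hypothesis. By Lemma 2, applied to the minimal points, this takes $O(mn)=O(m\log(1/q))$ EQs. •

## 5 Inherent Need for Counterexamples

In this section we identify a point with its set of zero coordinates. The positive sets are then the subsets of at most $m$ given sets. At the price of one EQ, we assume that the learner finishes with an EQ answered YES.

Both adversaries fix an ordered list of points and return the first listed point on which the hypothesis errs. If there is none, they give any honest answer.

### 5.1 Boundedly Many Membership Queries

**Theorem 3.** *Let $d,j\ge1$ be integers with $10\,mq\,d^j\le1$, and let $n\ge md$. Every learner for $\mathrm{MDNF}_{m,n}$ asks, in expectation, at least $md/70-1$ EQs or at least $m^j/(40q)$ IMQs.*

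*Proof.* Let $g=md$. Choose independent fair bits $\beta_1,\dots,\beta_g$. Give each coordinate $i\le g$ with $\beta_i=1$ an independent uniform colour from $\{1,\dots,m\}$, and leave all other coordinates uncoloured. A set is positive if it is contained in one colour class. The list is $\{1\},\dots,\{g\}$, with labels $\beta_1,\dots,\beta_g$. Given $\beta$, a nonempty set $S$ is positive with probability at most $m^{1-|S|}$.

Consider a fictitious run in which every answered IMQ with $|S|\ge2$ receives 0. This run is *won*, and ends, when an EQ is correct on the whole list. It is cut off before it exceeds $g/20$ EQs or $m^j/(10q)$ IMQs. Given $\beta$, it is independent of the colours. It agrees with the real run unless one of the following events occurs.

- Some set with $2\le|S|\le j$ is positive and answerable. This has probability at most $\sum_{t=2}^j\binom gt m^{1-t}q\le mqd^j\le1/10$.
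- The fictitious run has an answered IMQ at a positive set with $|S|>j$. By Lemma 1, it has at most $m^j/10$ answered new IMQs in expectation. So this also has probability at most $1/10$.

To bound the probability of winning, reveal the bits of the answerable singletons at the start. There are $qg\le g/10$ of them on average. When the adversary scans the list, each bit not seen before stops the scan with probability $1/2$. So an EQ reveals at most two new bits on average, and at most $g/5$ bits are revealed in expectation. A win requires all $g$ bits to be revealed, and therefore has probability at most $1/5$.

Hence the real run exceeds one of the two budgets with probability at least $0.6$. One particular budget is then exceeded with probability at least $0.3$, which gives the stated bounds. •

For $q\le\min(m^{-2},1/100)$ and $n\ge m/\sqrt q$, we may take $d=\Omega(q^{-1/(2j)})$. Thus $o(mq^{-1/(2j)})$ EQs require $\Omega(m^j/q)$ IMQs, and the exponent $O(j)$ in Theorem 2 has the right order.

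In particular, let $q=m^{-2}$ and $n=m^2$. A learner with $O(m^j)$ IMQs then needs $\Omega(m^{1+1/j})$ EQs. So no polynomial learner achieves $\delta=o(1)$ in Corollary 1, and the exponent $O(1/\delta)$ is optimal up to a constant factor.

### 5.2 Arbitrarily Many Membership Queries

**Theorem 4.** *For every constant $0<p<1$, there are arbitrarily large $n$, and $m=n^{\Theta(\log n)}$, such that every learner for $\mathrm{MDNF}_{m,n}$ asks $\Omega(m\log n)$ EQs in expectation, regardless of its number of IMQs.*

*Proof.* Fix $\theta\le1/2$, the reciprocal of an integer, with $p\log(1/\theta)\ge2+\log(e/p)$. For large $c$, put
$$g=\theta^{-c},\qquad n=cg,\qquad m=2g^{c-1}.$$
Split the coordinates into $c$ groups of size $g$. A *transversal* is a set with at most one coordinate from each group. Transversals of size $c$ are *cells*, and those of size $c-1$ are *lines*. There are $N=cg^{c-1}=\Theta(m\log n)$ lines, and they form the list.

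Select each cell independently with probability $\theta/g$. The positive sets are the subsets of selected cells and all transversals of size at most $c-2$. With probability $1-o(1)$, this function has at most $m$ terms. The adversary conditions on this event, but the entropies below refer to the unconditioned distribution.

Let $X$ and $Y$ be the label vectors of the cells and of the lines, and let $X_a,Y_a$ be their answerable parts. Let $\omega$ consist of all coins and the learner's random bits.

If a cell $v$ is selected, then all $c$ lines contained in $v$ are positive. Unconditionally, the latter event has probability at most $\theta/g+\theta^c\le2\theta^c$. Hence
$$I(X_v;Y)\ge\frac\theta g\,\big(c\log(1/\theta)-1\big).$$
Since the labels of the unanswerable cells are independent of each other and of $X_a$,
$$H(Y\mid\omega,X_a)\ge p\sum_vI(X_v;Y)\ge p\theta N\big(\log(1/\theta)-1\big).$$
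The label of a line is determined by $X_a$ and by whether some unanswerable selected cell contains it. That happens with probability at most $p\theta$, independently of the line's own coin. Thus
$$H(Y_a\mid\omega,X_a)\le qN\,p\theta\log\frac e{p\theta}.$$
Subtracting, and using the choice of $\theta$, we get
$$H(Y\mid\omega,X_a,Y_a)\ge p\theta N.\tag{6}$$

Now follow the run until a hypothesis is correct on all lines. Let $F$ be the set of counterexamples that lie further along the list than all earlier counterexamples. From $\omega,X_a,Y_a$ and $F$ we can replay the run. Indeed, all answers to IMQs are known. The next counterexample is the first error in the known prefix of the list if there is one, and otherwise the next element of $F$. If neither exists, the hypothesis gives $Y$.

Let $t$ be the expected number of EQs. We may assume $t\le N/2$. Then $F$ is a random subset of the list with expected size at most $t$, so its entropy is at most $NH_2(t/N)$, where $H_2$ is the binary entropy function. The excluded event contributes $o(N)$. By (6), $H_2(t/N)\ge p\theta-o(1)$, and so $t=\Omega(N)$. •

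## 6 Open Problems

For constant $p$, we do not know whether $O(mn)$ IMQs and $O(m\log n)$ EQs can be achieved together. For small $q$, Theorems 2 and 3 determine the exponent of the trade-off only up to a constant factor, and its exact value remains open.
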